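# Optimal deterministic oracle complexity of the multiple-set split feasibility problem with Lipschitz constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the multiple-set split feasibility problem with $m\ge2$ convex, 1-Lipschitz constraint functions, a matrix of norm at most one, and a solution of norm at most $R$. A deterministic relaxed CQ-type algorithm is shown to satisfy all constraints to within $\varepsilon\le R$ after $O(mR/\varepsilon+R^2/\varepsilon^2)$ evaluations of single constraints and $O(R/\varepsilon)$ matrix-vector products. Only $O(R^2/\varepsilon^2)$ of the evaluations ask for a subgradient. In high dimension, each of these three counts is optimal among deterministic methods up to an absolute constant. The best earlier deterministic bound known to us is $O(mR^2/\varepsilon^2)$ evaluations. A variant needs no consistency and minimizes a mean of $m$ convex 1-Lipschitz functions over a ball of radius $R$ with $O(mR/\varepsilon+R^2/\varepsilon^2)$ subgradients, which is optimal in the same sense. The bounds count oracle calls, not arithmetic operations.

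**MSC:** 47J25; 90C25; 90C60

**Keywords:** multiple-set split feasibility problem; subgradient projection; control sequence; oracle complexity; finite sum

## 1 Introduction

Given an $M\times N$ real matrix $A$ and closed convex sets $C_i\subseteq\mathbb R^N$ and $Q_j\subseteq\mathbb R^M$, the multiple-set split feasibility problem (MSSFP) asks for a point $x$ with

$$x\in\bigcap_{i=1}^tC_i,\qquad Ax\in\bigcap_{j=1}^rQ_j.\tag{1.1}$$

Censor *et al.* [1] introduced it as a model for inverse problems such as radiation therapy planning. Relaxed CQ methods [2, 3] treat sets of the form

$$C_i=\{x\mid c_i(x)\le0\},\qquad Q_j=\{y\mid q_j(y)\le0\},$$

and project onto half-spaces built from subgradients. Dang and Xue [4] proposed to speed up these methods with a searching direction that is not a gradient. They proved convergence for consistent problems and supported the gain in speed by experiments. Their work raises the question of how much can be saved by any method that uses the same information.

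Let $c_i$ and $q_j$ be convex and 1-Lipschitz, let $\|A\|\le1$, and suppose that (1.1) has a solution of norm at most $R$. Call $x$ an *$\varepsilon$-solution* if $c_i(x)\le\varepsilon$ and $q_j(Ax)\le\varepsilon$ for all $i,j$. Put

$$m=t+r,\qquad \kappa=R/\varepsilon\ge1.$$

An *evaluation* returns the value or a subgradient of one constraint function at one point. A *product* multiplies one vector by $A$ or $A^T$.

A single nonsmooth constraint already requires order $\kappa^2$ evaluations in high dimension [5]. Methods that linearize every constraint at every iterate therefore require order $m\kappa^2$. This applies to [4], and also to the recent method of Deng, Lan and Lin [6], which is optimal when one oracle call returns all constraints. Sliding techniques [7] reduce the number of products to $O(\kappa)$ but still use order $\kappa^2$ subgradients of each function. Randomized methods reach $m\kappa^{2/3}+\kappa^2$ evaluations up to logarithmic factors [8, 9]. For deterministic methods, Woodworth and Srebro [10] proved the lower bound $\Omega(m\kappa)$ for finite sums and matched it using exact proximal maps. With values and subgradients alone, we know of no dimension-free deterministic upper bound below $m\kappa^2$.

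In this paper we close this gap. Under the above assumptions, the worst-case counts in high dimension are as follows.

| | Evaluations | Subgradients | Products |
|---|---|---|---|
| Algorithm of [4] | $\Omega(m\kappa^2)$ | $\Omega(m\kappa^2)$ | $\Omega(\kappa^2)$ |
| Algorithm 3.1 | $O(m\kappa+\kappa^2)$ | $O(\kappa^2)$ | $O(\kappa)$ |
| Every deterministic method | $\Omega(m\kappa+\kappa^2)$ | $\Omega(\kappa^2)$ | $\Omega(\kappa)$ |

Thus up to $\kappa$ constraints can be handled with the same order of evaluations as one. We obtain the same evaluation bound for minimizing the maximum or the mean of $m$ convex 1-Lipschitz functions. The result for the mean also covers inconsistent problems.

The main new ingredient is a rule that decides which constraint to test next. Each constraint remembers the last point that passed its test. The rule keeps the time average of these points close to the time average of all iterates, for every constraint at once. Convexity then shows that the latter average is nearly feasible, although it is never tested.

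The rule is derived by the method of conditional expectations [11]. It is related to the dimension-free Tverberg theorem [12], which divides $n$ points of diameter one into $m$ parts whose convex hulls pass within $O(\sqrt{m/n})$ of a common point. Our division is made online and is more accurate because the points move slowly. Vector balancing was used to order smooth summands in [13]. We also borrow elastic averaging from [14], a predicted multiplier from [15], infrequent multiplier updates from [7], and the SAGA direction from [16]. The lower bounds adapt known constructions [5, 10, 17].

Section 2 fixes the computational model. Section 3 presents the algorithms and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 contains concluding remarks.

## 2 Preliminaries

All vector norms are Euclidean, and $P_S$ is the projection onto a nonempty closed convex set $S$. The subdifferential of a convex function $f$ is

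$$\partial f(u)=\{\xi\mid f(z)\ge f(u)+\langle\xi,z-u\rangle\text{ for all }z\}.$$

If $f$ is 1-Lipschitz, its subgradients have norm at most one.

**Definition 2.1** A *deterministic method* knows $M,N,t,r,R,\varepsilon$ and learns about the problem only through evaluations and products. Each request, and the output, may be an arbitrary function of the earlier answers.

If $f(u)>0$ and $0\ne\xi\in\partial f(u)$, a *cut with $f$* replaces $u$ by its subgradient projection

$$u'=u-\frac{f(u)}{\|\xi\|^2}\,\xi.$$

**Lemma 2.1** *Let $f$ be convex and 1-Lipschitz, and let $f(z)\le0<f(u)$. Then the cut is well defined and*

$$\|u'-z\|^2\le\|u-z\|^2-f(u)^2.$$

*Proof* We have $\langle\xi,u-z\rangle\ge f(u)>0$, so $\xi\ne0$. Expanding the square gives $\|u'-z\|^2\le\|u-z\|^2-f(u)^2/\|\xi\|^2$, and $\|\xi\|\le1$. □

## 3 Algorithm and its convergence

### 3.1 The selective relaxed CQ algorithm

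We use the following conditions.

(1) The functions $c_i$ and $q_j$ are convex and 1-Lipschitz, and $\|A\|\le1$.

(2) Problem (1.1) has a solution $x^*$ with $\|x^*\|\le R$.

The constants in (1) are a normalization. If $\|A\|\le a$, the $c_i$ are $G$-Lipschitz and the $q_j$ are $(G/a)$-Lipschitz, one passes to $A/a$, $c_i/G$, $q_j(a\,\cdot)/G$ and $\varepsilon/G$.

We work with $u=(x,y)\in\mathbb R^N\times\mathbb R^M$ and define

$$f_i(u)=c_i(x)\quad(i\le t),\qquad f_{t+j}(u)=q_j(y)\quad(j\le r),\qquad Bu=\tfrac14(Ax-y).$$

Each $f_i$ is convex and 1-Lipschitz, its evaluation needs no product, and $\|B\|^2\le1/8$. We allow $r=0$, in which case $y$ is absent and $B=0$.

For an integer $K\ge3$, put

$$b=3\max\{m,K\},\qquad\gamma=1/b.\tag{3.1}$$

The steps $s=0,\dots,Kb-1$ are grouped into $K$ blocks, block $k$ consisting of the steps $kb\le s<(k+1)b$. Step $s$ produces a point $u^s$, which is followed by a slowly moving point $v^s$:

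$$v^0=0,\qquad h^s=u^s-v^s,\qquad v^{s+1}=v^s+\gamma h^s.\tag{3.2}$$

The matrix is used only at the start of each block, to compute

$$F_k=B^TB\Bigl(v^{kb}+\gamma\sum_{s<kb}u^s\Bigr).\tag{3.3}$$

This takes two products.

The algorithm keeps a table. It contains the current $v$ and, for each $i=1,\dots,m$, a point $w_i$, a vector $a_i$ and a rate $\pi_i>0$. For a candidate point $u$ and $\chi\in\{0,1\}$, define

$$\begin{aligned}
v^+&=v+\gamma(u-v),\\
w_i[\chi]&=w_i+\chi(u-w_i),\\
a_i[\chi]&=a_i+(\chi-\pi_i)(u-w_i),\\
Z_i[\chi]&=\|a_i[\chi]\|^2+4\|w_i[\chi]-v^+\|^2.
\end{aligned}\tag{3.4}$$

Set $\Delta_i(u)=Z_i[1]-Z_i[0]$ for $i\ge1$, and $\Delta_0(u)=0$. Computing these numbers requires no evaluation or product.

To *record* $(u,i)$ means to replace $v$ by $v^+$ and each pair $(w_j,a_j)$ by $(w_j[\chi],a_j[\chi])$, where $\chi=1$ if $j=i$ and $\chi=0$ otherwise. In particular, recording $(u,0)$ changes no $w_j$. A superscript $s$ on a table entry denotes its value at the start of step $s$. Ties are always broken in favor of the smallest index.

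**Algorithm 3.1** Given $0<\varepsilon\le R$, let $K=\lceil308R/\varepsilon\rceil$ and $V=6R$.

Start with $u=0$. For $i=1,\dots,m$ in turn, cut with $f_i$ until $f_i(u)\le\varepsilon/2$, and then set $w_i=u$, $a_i=0$, $\pi_i=\gamma$.

For $s=0,\dots,Kb-1$, with $k=\lfloor s/b\rfloor$, do the following.

1. Choose $i\in\{0,\dots,m\}$ minimizing $\Delta_i(u)$. If $i\ge1$ and $f_i(u)>\varepsilon/2$, cut with $f_i$ and repeat this item, choosing the index afresh.
2. Set $u^s=u$ and record $(u^s,i)$.
3. For every $j$ with $\|a_j\|^2\ge32V^2\pi_j/\gamma$, reset $a_j$ to $0$ and double $\pi_j$.
4. Set $u=u^s-\gamma(h^s+F_k)$.

Output $\bar x$, where $(\bar x,\bar y)=\bar u=\frac1{Kb}\sum_{s<Kb}u^s$.

A failed test leaves the table unchanged. Hence every recorded index minimizes $\Delta_i$ at the recorded point, and at all times

$$f_i(w_i)\le\varepsilon/2,\qquad i=1,\dots,m.\tag{3.5}$$

### 3.2 Convergence of the selective relaxed CQ algorithm

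The first two lemmas concern only the table. Write

$$Z=\sum_{j=1}^m\bigl(\|a_j\|^2+4\|w_j-v\|^2\bigr).$$

**Lemma 3.1** *Suppose that $\pi_j\ge\gamma$ for all $j$ and $\sum_j\pi_j\le1$. After any pair $(u,i)$ is recorded, the new value $Z^+$ satisfies*

$$Z^+\le Z+14\|u-v\|^2+\Delta_i(u)-\sum_{j=1}^m\pi_j\Delta_j(u).\tag{3.6}$$

*Proof* Fix $j$, and put $\pi=\pi_j$, $h=u-v$ and $\beta=w_j-v$. Then $u-w_j=h-\beta$, and

$$\begin{aligned}
(1-\pi)\|a_j[0]\|^2+\pi\|a_j[1]\|^2&=\|a_j\|^2+\pi(1-\pi)\|h-\beta\|^2\\
&\le\|a_j\|^2+2\pi\|\beta\|^2+2\pi\|h\|^2.
\end{aligned}$$

Next, $w_j[0]-v^+=\beta-\gamma h$ and $w_j[1]-v^+=(1-\gamma)h$. Young's inequality and $\gamma\le\pi$ give

$$\|\beta-\gamma h\|^2\le(1+\pi/2)\|\beta\|^2+\pi(2+\pi)\|h\|^2.$$

Since $(1-\pi)(2+\pi)\le2-\pi$, it follows that

$$(1-\pi)\|\beta-\gamma h\|^2+\pi\|(1-\gamma)h\|^2\le(1-\pi/2)\|\beta\|^2+3\pi\|h\|^2.$$

Adding four times this inequality to the first one, we obtain

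$$Z_j[0]+\pi_j\Delta_j(u)\le\|a_j\|^2+4\|w_j-v\|^2+14\pi_j\|h\|^2.$$

Now sum over $j$ and use $Z^+=\sum_jZ_j[0]+\Delta_i(u)$. □

**Lemma 3.2** *Consider $n$ steps of Algorithm* 3.1. *Suppose that $v^0$, the points $w_i^0$ and the points $u^s$, $s<n$, lie in a set of diameter at most $V$, and that $\gamma\sum_{s<n}\|h^s\|^2\le V^2$. Then*

$$\Bigl\|\sum_{s<n}(u^s-w_i^s)\Bigr\|\le\frac{24V}{\gamma},\qquad i=1,\dots,m.\tag{3.7}$$

*Proof* We first show that $\sum_j\pi_j\le1$ throughout. Define

$$\Phi=Z+\frac{32V^2}{\gamma}\sum_{j=1}^m(\pi_j-\gamma).$$

Initially $\sum_j\pi_j=m\gamma\le1/3$ and $\Phi\le4mV^2\le2V^2/\gamma$.

Suppose that $\sum_j\pi_j\le1$ at the start of steps $0,\dots,s$. In each of these steps, $\sum_j\pi_j\Delta_j$ is a convex combination of $\Delta_0=0,\Delta_1,\dots,\Delta_m$. It is therefore at least the minimum $\Delta_i$. By Lemma 3.1, recording raises $\Phi$ by at most $14\|h\|^2$. Item 3 does not raise $\Phi$, because a reset removes at least $32V^2\pi_j/\gamma$ from $Z$. Consequently,

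$$\Phi^{s+1}\le\frac{2V^2}{\gamma}+14\sum_{s'\le s}\|h^{s'}\|^2\le\frac{16V^2}{\gamma}.$$

This gives $\sum_j\pi_j^{s+1}\le m\gamma+1/2\le1$ and completes the induction.

Now fix $i$. The steps with $\pi_i^s=2^l\gamma$ form an interval $I_l$. If it is nonempty, then $a_i=0$ at its start. Let $w'$ and $w''$ be the values of $w_i$ at its start and end. Let $a''$ be the value of $a_i$ after its last recording, before a possible reset. Summing (3.4) over $I_l$ yields

$$a''=w''-w'-2^l\gamma\sum_{s\in I_l}(u^s-w_i^s).\tag{3.8}$$

Before that last recording we have $\|a_i\|<\sqrt{32}\,2^{l/2}V$. The recording changes $a_i$ by at most $V$, since $|\chi-\pi_i|\le1$. Also $\|w''-w'\|\le V$. Hence

$$\Bigl\|\sum_{s\in I_l}(u^s-w_i^s)\Bigr\|\le\frac V\gamma\bigl(\sqrt{32}\,2^{-l/2}+2\cdot2^{-l}\bigr).$$

Summing over $l\ge0$ proves (3.7), because $\sqrt{32}\,(2+\sqrt2)+4<24$. □

The next estimate does not depend on how the indices are chosen. It includes extra vectors $\eta^s$ for use in Section 3.3.

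**Lemma 3.3** *Let $Bz=0$ and $\|z\|^2\le2R^2$. Suppose that* (3.1)-(3.3) *hold, that $\tilde u^0=0$, and that for every $s$ in every block $k$,*

$$\|u^s-z\|^2\le\|\tilde u^s-z\|^2-\delta_s,\qquad\tilde u^{s+1}=u^s-\gamma(h^s+F_k+\eta^s).$$

*Define*

$$D_s^2=\|\tilde u^s-z\|^2+\|v^s-z\|^2,\qquad\lambda_k=\gamma B\sum_{s<kb}u^s,\qquad\Lambda=\max_{0\le k\le K}\|\lambda_k\|.$$

*Then, for $0\le k\le K$,*

$$D_{kb}^2+\|\lambda_k\|^2+\sum_{s<kb}\Bigl(\delta_s+\gamma\|h^s\|^2+2\gamma\langle\eta^s,u^s-z\rangle-3\gamma^2\|\eta^s\|^2\Bigr)\le4R^2+\frac{\Lambda^2}4.\tag{3.9}$$

*Proof* Put $\mu_k=\lambda_k+Bv^{kb}$, so that $F_k=B^T\mu_k$. For $s$ in block $k$, expanding the two squares gives

$$\begin{aligned}
D_{s+1}^2\le{}&D_s^2-\delta_s-2\gamma\|h^s\|^2-2\gamma\langle F_k+\eta^s,u^s-z\rangle\\
&+\gamma^2\|h^s+F_k+\eta^s\|^2+\gamma^2\|h^s\|^2.
\end{aligned}$$

Let $T_s$ denote the summand in (3.9). We use $Bz=0$, $\gamma\le1/8$ and $\|h+F+\eta\|^2\le3(\|h\|^2+\|F\|^2+\|\eta\|^2)$ to get

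$$D_{s+1}^2+T_s\le D_s^2-\frac\gamma2\|h^s\|^2-2\gamma\langle\mu_k,Bu^s\rangle+3\gamma^2\|F_k\|^2.$$

In the rest of the proof, sums over $s$ run through block $k$. Summation yields

$$D_{(k+1)b}^2+\sum_sT_s\le D_{kb}^2-\frac\gamma2\sum_s\|h^s\|^2-2\langle\mu_k,\lambda_{k+1}-\lambda_k\rangle+3\gamma\|F_k\|^2.\tag{3.10}$$

The inner product term equals

$$\|\lambda_k\|^2-\|\lambda_{k+1}\|^2+\|\lambda_{k+1}-\mu_k\|^2-\|\lambda_k-\mu_k\|^2.$$

Here $\lambda_{k+1}-\mu_k=\gamma B\sum_s(u^s-v^{kb})$, and $u^s-v^{kb}=h^s+\gamma\sum_{kb\le s'<s}h^{s'}$. Since $\gamma b=1$,

$$\|\lambda_{k+1}-\mu_k\|^2\le\frac18\Bigl(2\gamma\sum_s\|h^s\|\Bigr)^2\le\frac\gamma2\sum_s\|h^s\|^2.$$

Moreover,

$$3\gamma\|F_k\|^2\le\frac{3\gamma}8\|\mu_k\|^2\le\frac{3\gamma}4\|\lambda_k\|^2+\|\lambda_k-\mu_k\|^2.$$

Substituting these estimates in (3.10), we find

$$D_{(k+1)b}^2+\|\lambda_{k+1}\|^2+\sum_sT_s\le D_{kb}^2+\|\lambda_k\|^2+\frac{3\gamma}4\Lambda^2.$$

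Sum over the blocks and use $D_0^2\le4R^2$, $\lambda_0=0$ and $\gamma K\le1/3$. □

We can now prove the main result.

**Theorem 3.1** *Assume conditions* (1) *and* (2), *and let $0<\varepsilon\le R$ and $\kappa=R/\varepsilon$. Then Algorithm* 3.1 *returns an $\varepsilon$-solution of the MSSFP. It uses at most*

- *$22\kappa^2$ subgradients;*
- *$m+3K\max\{m,K\}+22\kappa^2=O(m\kappa+\kappa^2)$ function values;*
- *$2K=O(\kappa)$ products.*

*Proof* Let $z=(x^*,Ax^*)$. Then $Bz=0$, $\|z\|^2\le2R^2$ and $f_i(z)\le0$ for all $i$. By Lemma 2.1, each cut lowers $\|u-z\|^2$ by more than $\varepsilon^2/4$. Hence all loops terminate.

We apply Lemma 3.3 with $\eta^s=0$. The point $\tilde u^{s+1}$ is the one produced by item 4. We take $\delta_s$ to be $\varepsilon^2/4$ times the number of cuts in step $s$, counting the initial cuts in step $0$. Inequality (3.9) gives $\Lambda^2\le4R^2+\Lambda^2/4$, so $\Lambda^2\le16R^2/3$. Therefore

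$$D_{kb}^2+\|\lambda_k\|^2+\sum_{s<kb}\bigl(\delta_s+\gamma\|h^s\|^2\bigr)\le\frac{16}3R^2,\qquad0\le k\le K.\tag{3.11}$$

In particular, there are at most $64\kappa^2/3\le22\kappa^2$ cuts. Subgradients are requested only for cuts. Every value request that does not lead to a cut either initializes some $w_i$ or ends item 1 of a step. There are at most $m+Kb$ such requests. Products occur only in (3.3). This proves the three counts.

Next we verify the hypotheses of Lemma 3.2. The change from $(u,v)$ to $(u-\gamma h,v+\gamma h)$, where $h=u-v$, lowers $\|u-z\|^2+\|v-z\|^2$ by $2\gamma(1-\gamma)\|h\|^2$. Cuts do not raise this quantity. Thus $D_{s+1}\le D_s+\gamma\|F_k\|$ in block $k$. Since $F_k=B^T\lambda_k+B^TB(v^{kb}-z)$, the Cauchy-Schwarz inequality and (3.11) give, for $s$ in that block,

$$\|u^s-z\|\le D_{kb}+\|F_k\|\le\frac98D_{kb}+\frac{\|\lambda_k\|}{\sqrt8}\le\Bigl(\frac{89}{64}\cdot\frac{16}3\Bigr)^{1/2}R<3R.$$

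The points $v^0$ and $w_i^0$ lie within $\|z\|<3R$ of $z$. So the diameter condition holds with $V=6R$. The condition on $h^s$ follows from (3.11).

Put $\bar w_i=\frac1{Kb}\sum_{s<Kb}w_i^s$. By (3.5) and convexity, $f_i(\bar w_i)\le\varepsilon/2$. By Lemma 3.2, $\|\bar u-\bar w_i\|\le24V/K=144R/K$. Hence

$$f_i(\bar u)\le\frac\varepsilon2+\frac{144R}K,\qquad i=1,\dots,m.$$

Finally, $\lambda_K=KB\bar u$, so (3.11) gives

$$\|A\bar x-\bar y\|=\frac{4\|\lambda_K\|}K\le\frac{10R}K.$$

All the numbers $c_i(\bar x)$ and $q_j(A\bar x)$ are therefore at most $\varepsilon/2+154R/K\le\varepsilon$. □

**Corollary 3.1** *Assume only condition* (1), *and let $0<\varepsilon\le R$. With $O(m\kappa+\kappa^2)$ evaluations, including $O(\kappa^2)$ subgradients, and $O(\kappa)$ products, a deterministic method either finds an $\varepsilon$-solution or correctly reports that* (1.1) *has no solution of norm at most $R$.*

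*Proof* Run Algorithm 3.1. Abort if a cut meets a zero subgradient or if the number of cuts exceeds $22\kappa^2$. Otherwise, test the output with $m$ evaluations and one product. By Lemma 2.1 and Theorem 3.1, an aborted run or a failed test contradicts condition (2). □

For a consistent problem, $R$ need not be known. One tries $R=\varepsilon,2\varepsilon,4\varepsilon,\dots$, and the costs sum geometrically. Also, if some point of norm at most $R$ satisfies all constraints with slack $\varepsilon$, then applying Theorem 3.1 to $c_i+\varepsilon$ and $q_j+\varepsilon$ gives an exact solution.

**Corollary 3.2** *Let $c_1,\dots,c_m$ be convex and 1-Lipschitz, let $c=\max_ic_i$, and let $0<\varepsilon\le R$. A deterministic method finds $x\in\mathbb R^N$ with $c(x)\le\min_{\|x'\|\le R}c(x')+\varepsilon$ using $O(m\kappa+\kappa^2)$ evaluations.*

*Proof* Let $c^*$ be the minimum. We maintain numbers $L,\theta$ and a point $x$ such that $L\le c^*$ and $c(x)\le L+\theta$. Initially $x=0$, $L=c(0)-R$ and $\theta=R$.

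While $\theta>\varepsilon$, apply Corollary 3.1 to the functions $c_i-L-\theta/3$, with accuracy $\theta/3$ and $r=0$. It yields either a point with $c(x)\le L+2\theta/3$, or the information that $c^*>L+\theta/3$. In the second case, increase $L$ by $\theta/3$. In both cases, replace $\theta$ by $2\theta/3$. The costs again sum geometrically. □

### 3.3 The inconsistent case

We now drop condition (2) and minimize

$$\varphi(x)=\frac1m\Bigl(\sum_{i=1}^tc_i(x)+\sum_{j=1}^rq_j(Ax)\Bigr)\qquad\text{over }\|x\|\le R.$$

If the constraint functions are replaced by their positive parts, $\varphi$ is the mean violation in (1.1). If $r=0$, it is an arbitrary mean of convex 1-Lipschitz functions. Let

$$X=\{(x,y)\mid\|x\|\le R,\ \|y\|\le R\},\qquad f=\frac1m\sum_{i=1}^mf_i.$$

The table now also stores a subgradient $g_i\in\partial f_i(w_i)$, and the rates stay constant.

**Algorithm 3.2** Given $0<\varepsilon\le R$, let $K=\lceil40R/\varepsilon\rceil$ and use (3.1)-(3.4). Set $u^0=0$. For every $i$, set $w_i=a_i=0$ and $\pi_i=1/m$, and compute $g_i\in\partial f_i(0)$.

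For $s=0,\dots,Kb-1$, with $k=\lfloor s/b\rfloor$, do the following.

1. Choose $i=i_s\in\{1,\dots,m\}$ minimizing $\Delta_i(u^s)+28R\langle g_i,u^s-w_i\rangle$.
2. Compute $g\in\partial f_i(u^s)$ and put $d^s=g-g_i+\frac1m\sum_jg_j$.
3. Record $(u^s,i)$ and replace $g_i$ by $g$.
4. Set $u^{s+1}=P_X\bigl(u^s-\gamma(h^s+F_k+Rd^s)\bigr)$.

Output the first component $\bar x$ of $\frac1{Kb}\sum_{s<Kb}u^s$.

**Theorem 3.2** *Assume condition* (1), *and let $0<\varepsilon\le R$. Then Algorithm* 3.2 *returns $\bar x$ with $\|\bar x\|\le R$ and*

$$\varphi(\bar x)\le\min_{\|x\|\le R}\varphi(x)+\varepsilon.$$

*It uses $m+Kb=O(m\kappa+\kappa^2)$ subgradients and at most $2K=O(\kappa)$ products.*

*Proof* Let $x^*$ be a minimizer and $z=(x^*,Ax^*)\in X$. Fix $1\le k\le K$, and put

$$n=kb,\qquad(\bar x_k,\bar y_k)=\bar u_k=\frac1n\sum_{s<n}u^s,\qquad H=\sum_{s<n}\|h^s\|^2.$$

Define

$$\psi_i^s=\langle g_i^s,w_i^s-z\rangle,\qquad S_s=\langle g_{i_s}^s,u^s-w_{i_s}^s\rangle-\frac1m\sum_j\langle g_j^s,u^s-w_j^s\rangle.$$

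The minimum in item 1 is at most the mean over all indices. Since $Z^0=0$, Lemma 3.1 therefore gives

$$\sum_i\|a_i^n\|^2+28R\sum_{s<n}S_s\le14H.\tag{3.12}$$

The definition of $d^s$ gives the identity

$$\frac1m\sum_j\psi_j^s=\langle d^s,u^s-z\rangle+\psi_{i_s}^s-\psi_{i_s}^{s+1}+S_s.$$

Only $\psi_{i_s}$ changes in step $s$, so the differences telescope. Each $g_i^s$ is supported in one of the two factors of the product space. Hence $|\psi_i^0|\le R$ and $|\psi_i^n|\le2R$. Since $f_i(w_i^s)-f_i(z)\le\psi_i^s$, we obtain

$$\frac1m\sum_i\sum_{s<n}\bigl(f_i(w_i^s)-f_i(z)\bigr)\le\sum_{s<n}\langle d^s,u^s-z\rangle+3mR+\sum_{s<n}S_s.\tag{3.13}$$

As in (3.8), $\sum_{s<n}(u^s-w_i^s)=m(w_i^n-a_i^n)$. Convexity and the Lipschitz condition give

$$nf_i(\bar u_k)\le\sum_{s<n}f_i(w_i^s)+m\|w_i^n-a_i^n\|.$$

Furthermore, $\|w_i^n\|\le2R$ and $\|a_i^n\|\le7R+\|a_i^n\|^2/(28R)$. Averaging over $i$ and using (3.12) and (3.13), we get

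$$n\bigl(f(\bar u_k)-f(z)\bigr)\le\sum_{s<n}\langle d^s,u^s-z\rangle+12mR+\frac H{2R}.\tag{3.14}$$

Now apply Lemma 3.3 with $\eta^s=Rd^s$ and $\delta_s=0$. This is allowed because $z\in X$. Since $\|d^s\|\le3$, we have $3\gamma^2\sum_{s<n}\|\eta^s\|^2\le27\gamma KR^2\le9R^2$. Thus

$$\|\lambda_k\|^2+\gamma H+2\gamma R\sum_{s<n}\langle d^s,u^s-z\rangle\le13R^2+\frac{\Lambda^2}4.$$

Multiply (3.14) by $2\gamma R$ and use $m\gamma\le1/3$ to conclude that

$$\|\lambda_k\|^2+2kR\bigl(f(\bar u_k)-f(z)\bigr)\le21R^2+\frac{\Lambda^2}4.$$

We also have $f(z)=\varphi(x^*)$ and

$$\varphi(\bar x_k)\le f(\bar u_k)+\|A\bar x_k-\bar y_k\|=f(\bar u_k)+4\|\lambda_k\|/k.$$

Therefore

$$\|\lambda_k\|^2-8R\|\lambda_k\|+2kR\bigl(\varphi(\bar x_k)-\varphi(x^*)\bigr)\le21R^2+\frac{\Lambda^2}4.\tag{3.15}$$

The difference of function values is nonnegative because $\|\bar x_k\|\le R$. Choosing $k$ with $\|\lambda_k\|=\Lambda$ gives $\frac34\Lambda^2-8R\Lambda\le21R^2$, whence $\Lambda\le13R$.

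Finally, take $k=K$ in (3.15) and use $\|\lambda_K\|^2-8R\|\lambda_K\|\ge-16R^2$. This gives

$$2KR\bigl(\varphi(\bar x)-\varphi(x^*)\bigr)\le\Bigl(21+16+\frac{169}4\Bigr)R^2<80R^2.$$

The choice of $K$ completes the proof. □

## 4 Lower bounds

The three constructions below are adapted from [10], [5] and [17], respectively. We give the proofs in full to show that they apply to consistent instances of (1.1).

**Theorem 4.1** *Let $m\ge2$, and let $\ell\ge2$ be an integer. Consider a deterministic method that makes at most $n$ requests in total, and let $M=N\ge n+\ell+1$. In each of the following cases there is an instance satisfying conditions* (1) *and* (2) *on which the output $\bar x$ obeys the stated bound.*

(a) *If the method makes at most $(\ell-1)\lfloor m/2\rfloor$ evaluations, then $\varphi(\bar x)\ge R/(4\ell)$. This holds even if each evaluation also returns the exact projection onto the corresponding set.*

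(b) *If the method requests subgradients at no more than $\ell-1$ distinct points, then $\varphi(\bar x)\ge R/\sqrt\ell$.*

(c) *If $r\ge1$ and the method uses at most $\ell-2$ products, then $q_j(A\bar x)\ge R/(2\ell)$ for all $j$.*

*Proof* We choose orthonormal vectors $e_1,\dots,e_\ell$ one at a time while the method runs. Each is chosen orthogonal to all vectors submitted by the method up to that moment. Those still unchosen when the method stops, which always include $e_\ell$, are also chosen orthogonal to $\bar x$. The dimension permits these choices. Put

$$\sigma=R/\sqrt\ell,\qquad x^*=\sigma\sum_{k=1}^\ell e_k,\qquad\zeta_0(x)=\sigma,\qquad\zeta_k(x)=\langle e_k,x\rangle\quad(k\ge1).$$

The point $x^*$ has norm $R$ and will solve each instance. Since $\zeta_\ell(\bar x)=0$,

$$\sum_{k=1}^\ell|\zeta_k(\bar x)-\zeta_{k-1}(\bar x)|\ge\sigma.\tag{4.1}$$

(a) Take $A=I$. Let the $m$ constraint functions be the distances to the affine sets

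$$W_i=\{x\mid\zeta_k(x)=\zeta_{k-1}(x)\text{ for all }k\in J_i\},$$

where the index sets $J_i$ are built as follows. Divide the evaluations into consecutive phases $k=1,\dots,\ell-1$ of at most $\lfloor m/2\rfloor$ requests each. At the end of phase $k$, choose $e_k$, and put $k$ into $J_i$ exactly when constraint $i$ was not requested in that phase. Put $\ell$ into every $J_i$. Each $k$ then belongs to at least $m/2$ of the sets $J_i$.

Suppose that constraint $i$ is requested at $x$ in phase $k$. Then $k\notin J_i$. The equations with index greater than $k$ involve only $e_k,\dots,e_\ell$, and they hold at $x$ because $x$ is orthogonal to these vectors. The equations with index less than $k$ involve only $e_1,\dots,e_{k-1}$. Hence $P_{W_i}x$ is determined by choices already made. So are the distance and the subgradient $(x-P_{W_i}x)/\|x-P_{W_i}x\|$, taken to be zero on $W_i$. All answers are thus consistent with the final instance.

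For any $x'\in W_i$,

$$\sum_{k\in J_i}|\zeta_k(\bar x)-\zeta_{k-1}(\bar x)|\le2\sum_{k=1}^\ell|\langle e_k,\bar x-x'\rangle|\le2\sqrt\ell\,\|\bar x-x'\|.$$

Take $x'=P_{W_i}\bar x$, average over $i$, and use (4.1). This gives $\varphi(\bar x)\ge\sigma/(4\sqrt\ell)=R/(4\ell)$.

(b) Take $A=I$, and let all constraint functions equal

$$\max_{1\le k\le\ell}\bigl(\sigma-\langle e_k,x\rangle\bigr).$$

Whenever a subgradient is requested at a new point, choose the next vector. Return $-e_k$ for the smallest maximizing index $k$. At that point, the new vector and all later ones contribute the value $\sigma$, so the returned vector has already been chosen. Function values are also determined by earlier choices, since every unchosen vector contributes $\sigma$. Finally, $\langle e_\ell,\bar x\rangle=0$ gives $\varphi(\bar x)\ge\sigma$.

(c) Choose $e_1$ at the outset, write $e_0=0$, and take

$$A=\frac12\sum_{k=1}^\ell e_k(e_k-e_{k-1})^T,\qquad c_i=0,\qquad q_j(y)=\Bigl\|y-\frac\sigma2e_1\Bigr\|.$$

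Then $\|A\|\le1$. Choose $e_{k+1}$ when the $k$th product is requested. The submitted vector is orthogonal to $e_{k+1},\dots,e_\ell$, so its image under $A$ or $A^T$ depends only on $e_1,\dots,e_{k+1}$. By (4.1),

$$q_j(A\bar x)=\frac12\Bigl(\sum_{k=1}^\ell|\zeta_k(\bar x)-\zeta_{k-1}(\bar x)|^2\Bigr)^{1/2}\ge\frac{\sigma}{2\sqrt\ell}=\frac R{2\ell}.\qquad\square$$

An $\varepsilon$-solution satisfies $\varphi\le\varepsilon$. For $\kappa\ge12$, take $\ell=\lceil\kappa/4\rceil-1$ in (a), $\ell=\lceil\kappa^2\rceil-1$ in (b), and $\ell=\lceil\kappa/2\rceil-1$ in (c). It follows that every deterministic method with a dimension-independent budget needs $\Omega(m\kappa+\kappa^2)$ evaluations and $\Omega(\kappa^2)$ subgradients. If $r\ge1$, it also needs $\Omega(\kappa)$ products. Algorithm 3.1 attains all three orders at once. Since $\varphi(x^*)=0$ in (a) and (b), the evaluation bounds in Corollary 3.2 and Theorem 3.2 are optimal as well.

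Part (a) also shows that, for $m\ge\kappa$, access to exact projections saves at most a constant factor in the worst-case number of evaluations. On the instance in (b), the algorithm of [4] takes all $m$ subgradients at one point per iteration. It therefore needs $\Omega(\kappa^2)$ iterations, whatever its parameters. This gives the first row of the table in Section 1.

## 5 Conclusion

For convex Lipschitz constraints in high dimension, the deterministic complexity of the MSSFP is $\Theta(m\kappa+\kappa^2)$ evaluations, of which $\Theta(\kappa^2)$ are subgradients, together with $\Theta(\kappa)$ products. No change of searching direction can reach the first two bounds as long as all constraints are linearized at each iterate. They are reached by choosing adaptively which constraint to test. The same idea gives the optimal deterministic evaluation count for maxima and means of convex Lipschitz functions.

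The algorithms store $O(m)$ vectors and spend $O(m)$ vector operations on each choice of index, and the constants have not been optimized. We therefore claim no gain in running time when evaluations are cheap. We do not know whether this overhead can be made logarithmic in $m$, or whether an order of testing fixed in advance can attain the same bounds.
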